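# The realized error distribution of an arbitrary estimator in Gaussian regression, and when it can be estimated

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose many coefficients of a Gaussian linear regression model with full column rank are estimated by an arbitrary procedure. We show that the empirical distribution of the standardized estimation errors can be estimated uniformly consistently in the Lévy metric for every procedure if and only if this is possible for least squares. That is the case precisely when the average absolute correlation of the least squares estimators tends to zero and, if the error variance is unknown, the residual degrees of freedom diverge. The worst-case rate is determined in a local $L^1$ metric. For all-subsets model averaging with a fixed tuning parameter and bounded average variance inflation, consistency extends to the sup-norm; for model selection this can fail. The estimators come from a minimax theorem and are not explicit.

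*AMS subject classifications:* primary 62J05, 62C20; secondary 62C25, 62F25, 62J07.
*Keywords and phrases:* model averaging, model selection, estimation of distribution, loss estimation, average coverage.

## 1. Introduction

Pötscher [20] computed the distribution of the model averaging estimator of Leung and Barron [15] for two candidate models. For one optional, asymptotically orthogonal regressor he then proved that this distribution has no uniformly consistent estimator. Leeb and Pötscher [12, 13, 14] reach the same conclusion for post-model-selection and shrinkage estimators. The practical question behind these results is whether someone who lets the data choose or weight the models can learn, from the same data, how large the resulting errors are.

We show that the answer changes when many coefficients are estimated. Consider a Gaussian linear model with full column rank, $p$ linear functions of the coefficient vector, and any estimator of them. We study the empirical distribution of the $p$ standardized errors that the estimator has made on the sample at hand, and call it the *realized error distribution*. It determines, for example, what fraction of the targets lie within a given number of least squares standard errors of their estimates.

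Let $\rho$ be the average absolute correlation of the least squares estimators of the targets. Let $N$ be $1/\rho$ if the error variance is known, and otherwise the smaller of $1/\rho$ and the residual degrees of freedom. Our main result, Theorem 4, says that the realized error distribution of *every measurable estimator* can be estimated with error $O((\log N)^{-1/2})$, uniformly over the whole parameter space, in a metric for weak convergence. No continuity or stability of the estimator is needed, and there is no limit on the number of candidate models. The condition $N\to\infty$ is necessary even for least squares (Theorem 10). The rate cannot be improved for the two-model estimator of [20] in an orthonormal design (Theorem 11).

If the variance is known, the realized mean squared error of any estimator with bounded standardized risk can be estimated at the polynomial rate $\rho^{1/8}$ (Theorem 6). For Leung–Barron averaging over all subsets, with fixed tuning parameter and bounded average variance inflation, Theorem 4 yields consistency in the sup-norm. This gives intervals that cover an asymptotically exact fraction of the coefficients (Theorem 7 and Corollary 8). Sup-norm consistency is impossible for the corresponding selection rule, even in an orthonormal design.

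These are existence results, and we provide no efficient algorithm. They concern the targets collectively and give no guarantee for a prespecified single coefficient, so they are compatible with [20].

If each of $p$ independent observations is processed separately, our problem belongs to compound decision theory (see Zhang [22]) and amounts to Gaussian deconvolution. The logarithmic rate and the oscillating priors in our lower bound come from the deconvolution literature [6, 9]. For estimators that couple the coordinates, the results known to us either require structure or change the target. Stein's [21] unbiased risk estimate needs weak differentiability, and Bellec and Zhang [4] control its accuracy through the derivative of the estimator. Miolane and Montanari [16] describe the empirical distribution of the Lasso for i.i.d. Gaussian designs. Oliveira, Lei and Tibshirani [19] allow arbitrary estimators, but estimate their risk at an inflated noise level. [A related question for i.i.d. samples, the estimation of probabilities of data-dependent events, is studied in [11].] Coverage on average across components was studied by Nychka [18], and intervals with such a guarantee are built around particular estimators in [1, 5].

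Our proof rests on the fact that, under every prior, most pairs of targets are nearly independent a posteriori. Statements of this type are known as pinning lemmas; see Montanari [17], Eldan [8], and Barbier and Panchenko [3]. They are obtained by adding side information or by averaging over the noise level. Neither device is available here, and Proposition 2 does without them.

## 2. The model and the realized error distribution

Let

$$Y=X\beta+u,\qquad u\sim N(0,\sigma^2I_n),$$

where $X$ is a non-stochastic $n\times k$ matrix of rank $k$ with columns $x_1,\dots,x_k$. Let $P$ be the projection on its column space and put $\hat u=(I-P)Y$. If $\sigma$ is known, set $\hat\sigma=\sigma$ and $\nu=\infty$. If $\sigma$ is unknown, assume $\nu=n-k\geq1$ and set $\hat\sigma^2=\|\hat u\|^2/\nu$. Suprema over $(\beta,\sigma)$ extend over $\mathbb R^k\times(0,\infty)$, with $\sigma$ held fixed when it is known. The letters $c$ and $C$ denote positive absolute constants.

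The targets are the components of $\psi=A\beta$, where $A$ is a $p\times k$ matrix with non-zero rows $A_j$. Define

$$s_j^2=A_j(X'X)^{-1}A_j',\qquad a_j=X(X'X)^{-1}A_j'/s_j .$$

The $a_j$ are unit vectors in the column space of $X$, and $a_j'X\beta=\psi_j/s_j$. The least squares estimators $s_ja_j'Y$ have correlation matrix $\Omega=(a_j'a_l)$. Put

$$\rho=p^{-2}\sum_{j,l}|a_j'a_l|,\qquad N=\min(1/\rho,\nu).\tag{1}$$

An estimator of $\psi$ is any measurable map $T:\mathbb R^n\to\mathbb R^p$. Its standardized errors and its realized error distribution are

$$e_j=\frac{T_j(Y)-\psi_j}{\hat\sigma s_j},\qquad H(t)=p^{-1}\sum_{j=1}^p\mathbf 1\{e_j\leq t\}.\tag{2}$$

Thus $H$ depends on both the data and the parameter. An estimator $\hat H$ of $H$ is a cumulative distribution function (cdf) that depends measurably on $Y$. It may also depend on $X$, $A$ and the map $T$. We measure its error by

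$$d(F,G)=\sup_{x\in\mathbb R}\int_x^{x+1}|F(t)-G(t)|\,dt .$$

By Lemma 12 in the Appendix, $d_L^2\leq d\leq3d_L$, where $d_L$ is the Lévy metric. Given a sequence of problems, in which $n,k,p,X,A$ and $T$ may all vary, we call $H$ *uniformly consistently estimable* if $\sup_{\beta,\sigma}\mathbb E_{\beta,\sigma}d(\hat H,H)\to0$ for some sequence $\hat H$.

Our leading example is the estimator of [15]. Let $\mathcal M$ be a non-empty family of subsets of $\{1,\dots,k\}$. For $M\in\mathcal M$ let $\hat\beta(M)$ be the least squares estimator using only the regressors in $M$, and write $X\hat\beta(M)=P_MY$. For $\alpha>0$ set

$$\tilde\beta=\sum_{M\in\mathcal M}w_M\hat\beta(M),\qquad w_M\propto\exp\left(\alpha\|P_MY\|^2/\hat\sigma^2-2\alpha|M|\right),\qquad\sum_Mw_M=1.\tag{3}$$

The estimator in [20] has known $\sigma$ and $\mathcal M=\{\{1,\dots,k_1\},\{1,\dots,k\}\}$.

**Remark 1.** (i) We have $\rho^2\leq p^{-2}\operatorname{trace}(\Omega^2)\leq\rho$. Since $\Omega$ has trace $p$ and rank at most $k$, it follows that $N\leq k$, and that $\rho\to0$ if and only if $\lambda_{\max}(\Omega)/p\to0$.

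(ii) For $A=I_k$ let $\kappa_j=s_j^2\|x_j\|^2\geq1$ be the variance inflation factors, and let $\bar\kappa$ be their average. Suppose the Gram matrix of the normalized columns has smallest eigenvalue at least $\lambda_0>0$. Then $\bar\kappa\leq1/\lambda_0$ and $\rho\leq(\lambda_0k)^{-1/2}$.

(iii) The expectation $\mathbb E_{\beta,\sigma}H$ is the average of the marginal sampling distributions of the $e_j$. It need not be estimable when $H$ is; see Theorem 11.

## 3. A property of all posterior distributions

In this section $(\theta,\tau)$ is a random element taking finitely many values in $\mathbb R^k\times[1/2,2]$. The vector $Z\sim N(0,I_k)$ is independent of it, and

$$V=\theta+\tau Z .$$

We fix unit vectors $a_1,\dots,a_p\in\mathbb R^k$, define $\rho$ by (1), and write

$$\theta_j=a_j'\theta,\qquad Z_j=a_j'Z,\qquad\delta=\rho^{1/8}+\mathbb E|\tau-1|.$$

[The variable $\tau$ only serves to handle an unknown variance, and may be set equal to $1$ on first reading.]

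The idea is as follows. Shifting $V$ along a randomly chosen $a_j$ hardly changes the joint law of parameter and data. A Bayes estimator therefore remains nearly optimal when applied to the shifted data, and so it can hardly move. Since shifting the data tilts the posterior, this forces posterior correlations to be small.

**Proposition 2.** *Let $g=g(\theta)$ be complex-valued with $|g|\leq1$, and let $m(v)=\mathbb E(g\mid V=v)$ be given by Bayes' formula.*

1. *For every real $b$,*
$$p^{-1}\sum_j\mathbb E|m(V+ba_j)-m(V)|^2\leq2\rho^{1/2}e^{2b^2}.\tag{4}$$
2. *For every real $\omega$,*
$$p^{-1}\sum_j\mathbb E\left|\mathbb E\left[(g-m(V))e^{-i\omega\theta_j}\,\middle|\,V\right]\right|\leq12\,\delta\, e^{5\omega^2}.\tag{5}$$

*Proof.* Put $\Lambda_j(b)=\exp(bZ_j/\tau-b^2/(2\tau^2))$. For real $b$ and bounded measurable $f$, the formula for the normal density gives

$$\mathbb E[f(\theta,V)\Lambda_j(b)]=\mathbb Ef(\theta,V+ba_j).\tag{6}$$

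The residual $g-m(V)$ is orthogonal to every bounded function of $V$. Using this first and (6) second, we obtain

$$\begin{aligned}\mathbb E|m(V+ba_j)-m(V)|^2&=\mathbb E|g-m(V+ba_j)|^2-\mathbb E|g-m(V)|^2\\&=\mathbb E\left[|g-m(V)|^2(\Lambda_j(b)-1)\right].\end{aligned}\tag{7}$$

Since $e^{sx}-1\leq|x|e^s$ for $s\geq0$ and $|x|\leq1$,

$$\mathbb E\Big(p^{-1}\sum_j\Lambda_j(b)-1\Big)^2=p^{-2}\sum_{j,l}\mathbb E\left[\exp(b^2a_j'a_l/\tau^2)-1\right]\leq\rho e^{4b^2}.$$

Moreover, $\mathbb E|g-m(V)|^4\leq4\mathbb E|g-m(V)|^2\leq4$. Averaging (7) over $j$ and applying the Cauchy–Schwarz inequality proves (4).

For Part 2 we may assume $\omega\neq0$. Note that $e^{i\omega\tau Z_j}=e^{i\omega a_j'V}e^{-i\omega\theta_j}$. Hence there are measurable functions $\chi_j$ of modulus one such that the left-hand side of (5) equals

$$p^{-1}\sum_j\mathbb E\left[\chi_j(V)(g-m(V))e^{i\omega\tau Z_j}\right].\tag{8}$$

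Keeping these functions fixed, define the entire function

$$J(b)=p^{-1}\sum_j\mathbb E\left[\chi_j(V)(g-m(V))\Lambda_j(b)\right],\qquad b\in\mathbb C .$$

From $|\Lambda_j(x+iy)|=\Lambda_j(x)\exp(y^2/(2\tau^2))$ we get $|J(x+iy)|\leq2e^{2y^2}$. For real $b$, applying (6) and then conditioning on $V$ gives

$$J(b)=p^{-1}\sum_j\mathbb E\left[\chi_j(V+ba_j)\{m(V)-m(V+ba_j)\}\right],$$

so that $|J(b)|\leq\sqrt2\rho^{1/4}e^{b^2}$ by (4).

The function $J(b)e^{-b^2}$ is bounded on the strip between the lines $\operatorname{Im}b=0$ and $\operatorname{Im}b=2\omega$. Its modulus is at most $\sqrt2\rho^{1/4}$ on the first line and at most $2e^{12\omega^2}$ on the second. Hadamard's three-lines theorem bounds it on the middle line by the geometric mean of these two numbers. Consequently

$$|J(i\omega)|\leq2\rho^{1/8}e^{5\omega^2}.\tag{9}$$

It remains to compare (8) with $e^{-\omega^2/2}J(i\omega)$; the two coincide if $\tau\equiv1$. On $[1/2,2]$ we have $|\tau^{-2}-1|\leq6|\tau-1|$ and $|\tau-\tau^{-1}|\leq3|\tau-1|$. Therefore

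$$\mathbb E\left|e^{-\omega^2/2}\Lambda_j(i\omega)-e^{i\omega\tau Z_j}\right|\leq3\left(\omega^2e^{3\omega^2/2}+|\omega|\right)\mathbb E|\tau-1|\leq6e^{3\omega^2}\mathbb E|\tau-1|.$$

Together with $|g-m(V)|\leq2$ and (9) this proves (5). □

The absolute value in (5) is taken before averaging over $V$. This is what allows the functions $t_j$ in the next result to be arbitrary.

**Proposition 3.** *Let $t_1,\dots,t_p$ be measurable real functions on $\mathbb R^k$. Let $H$ be the empirical cdf of the numbers $t_j(V)-\theta_j$, and let $\bar H(t)=\mathbb E(H(t)\mid V)$. Then for every $\eta>0$*

$$\mathbb E\,d(\bar H,H)\leq7\eta+3\eta^{-1/2}\exp\left(\frac5{4\eta^2}\right)\delta^{1/4}.$$

*Proof.* The characteristic functions of $H$ and $\bar H$ are

$$\varphi(\omega)=p^{-1}\sum_je^{i\omega t_j(V)}e^{-i\omega\theta_j},\qquad\bar\varphi(\omega)=\mathbb E(\varphi(\omega)\mid V).$$

Given $V$, the factors $e^{i\omega t_j(V)}$ are constants of modulus one. Expanding the conditional variance and applying (5) with $g=e^{i\omega\theta_l}$ for each $l$ yields

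$$\mathbb E|\varphi(\omega)-\bar\varphi(\omega)|^2\leq p^{-2}\sum_{j,l}\mathbb E\left|\operatorname{Cov}(e^{-i\omega\theta_j},e^{-i\omega\theta_l}\mid V)\right|\leq12\,\delta\,e^{5\omega^2}.$$

Replacing $\theta_j$ by $a_j'V$ turns $\varphi(\omega)$ into a function of $V$ and changes it by at most $2|\omega|$ in $L^1$. Hence also $\mathbb E|\varphi(\omega)-\bar\varphi(\omega)|\leq4|\omega|$. The geometric mean of the two resulting $L^1$ bounds gives

$$\mathbb E|\varphi(\omega)-\bar\varphi(\omega)|\leq4|\omega|^{1/2}\delta^{1/4}e^{5\omega^2/4}.\tag{10}$$

Let $K(x)=\frac3{8\pi}\left(\frac{\sin(x/4)}{x/4}\right)^4$. This probability density has second moment $12$, and its characteristic function vanishes outside $[-1,1]$. For a cdf $G$ put $G_\eta(t)=\int G(t-\eta x)K(x)\,dx$. Then $\int|G-G_\eta|\,dt\leq\sqrt{12}\,\eta$. Applying this to $H$ and $\bar H$, and the Fourier inversion formula to $H_\eta-\bar H_\eta$, we find

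$$d(\bar H,H)\leq7\eta+\sup_t|H_\eta(t)-\bar H_\eta(t)|\leq7\eta+\frac1{2\pi}\int_{-1/\eta}^{1/\eta}\frac{|\varphi(\omega)-\bar\varphi(\omega)|}{|\omega|}\,d\omega .$$

Now take expectations and use (10) and $8/\pi<3$. □

## 4. Estimation of the realized error distribution: possibility results

We return to the model of Section 2 and identify the column space of $X$ isometrically with $\mathbb R^k$. Throughout, $Z=Pu/\sigma$, $Z_j=a_j'Z$ and $\tau=\sigma/\hat\sigma$.

**Theorem 4.** *Suppose $N\geq2$. For every estimator $T$ there exists an estimator $\hat H$ of its realized error distribution such that*

$$\sup_{\beta,\sigma}\mathbb E_{\beta,\sigma}\,d(\hat H,H)\leq\frac C{\sqrt{\log N}}.\tag{11}$$

*The constant $C$ does not depend on $n,k,p,X,A$ or $T$.*

*Proof. Step 1*: We bound the Bayes risk for an arbitrary finitely supported prior on $(\beta,\sigma)$. Put

$$\theta=X\beta/\hat\sigma,\qquad V=PY/\hat\sigma=\theta+\tau Z,\qquad B=\{1/2\leq\tau\leq2\}.$$

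The vector $Z$ is standard normal and independent of $(\beta,\sigma,\hat u)$, and the latter triple determines $\theta$, $\tau$ and $B$. Conditionally on $\hat u$ and $B$ we are therefore in the setting of Section 3. Moreover, $e_j=t_j(V)-a_j'\theta$ with $t_j(v)=T_j(\hat\sigma v+\hat u)/(\hat\sigma s_j)$.

Let $\bar H=\mathbb E(H\mathbf 1_B\mid Y)/\mathbb P(B\mid Y)$, and let $\bar H$ be any fixed cdf where the denominator vanishes. This is a function of $Y$. Proposition 3, Jensen's inequality and $d\leq1$ give

$$\mathbb E\,d(\bar H,H)\leq\mathbb P(B^c)+7\eta+3\eta^{-1/2}\exp\left(\frac5{4\eta^2}\right)\left(\rho^{1/8}+\mathbb E[|\tau-1|\mathbf 1_B]\right)^{1/4}.$$

The variable $\tau^{-2}$ has mean $1$ and variance $2/\nu$. On $B$ we have $|\tau-1|\leq\frac43|\tau^{-2}-1|$, and on $B^c$ we have $|\tau^{-2}-1|>3/4$. Hence $\mathbb P(B^c)\leq4/N$ and $\rho^{1/8}+\mathbb E[|\tau-1|\mathbf 1_B]\leq3N^{-1/8}$. The choice $\eta^2=80/\log N$ gives

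$$\mathbb E\,d(\bar H,H)\leq\frac4N+\frac{63}{\sqrt{\log N}}+\frac{2(\log N)^{1/4}}{N^{1/64}}\leq\frac C{\sqrt{\log N}}.\tag{12}$$

*Step 2*: We pass from (12) to a single estimator. Let $\mu=N(0,I_n)$, and let $\mu_0$ be a probability measure on $\mathbb Q$ that charges every point. Let $\mathcal D$ consist of those $G\in L^2(\mu\otimes\mu_0)$ for which $G(y,\cdot)$ is nondecreasing with values in $[0,1]$ for almost every $y$. This set is closed, bounded and convex. We regard $G(y,\cdot)$ as a function on $\mathbb R$ by taking right-hand limits. In this sense every $\bar H$ from Step 1 belongs to $\mathcal D$.

The functionals $r_{\beta,\sigma}(G)=\mathbb E_{\beta,\sigma}\,d(G(Y,\cdot),H)$ are convex. They are also lower semicontinuous. Indeed, if $G_l\to G$ in norm, every subsequence has a further subsequence along which, for almost every $y$, $G_l(y,t)\to G(y,t)$ for all but countably many real $t$. The integrals in the definition of $d$ then converge, so $d(G,H)\leq\liminf d(G_l,H)$ along this subsequence. Fatou's lemma applies because $\mathbb P_{\beta,\sigma}\ll\mu$.

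Lemma 13 in the Appendix now yields one $G\in\mathcal D$ with $r_{\beta,\sigma}(G)\leq C(\log N)^{-1/2}$ for all $(\beta,\sigma)$.

*Step 3*: We make $G(y,\cdot)$ a proper cdf. The numbers $g_-=G(y,-\infty)$ and $g_+=1-G(y,\infty)$ are both at most $d(G,H)$. With $\Phi$ the standard normal cdf, the cdf $\hat H=G-g_-+(g_-+g_+)\Phi$ therefore satisfies $d(\hat H,H)\leq2d(G,H)$. □

**Remark 5.** (i) Randomized estimators $T$ are covered by adjoining the randomizing variable to $\hat u$ and to the data.

(ii) Let $\hat J\subseteq\{1,\dots,p\}$ be selected from the data by any measurable rule. The proof of Proposition 3 and Steps 1 and 2 apply unchanged to $p^{-1}\sum_{j\in\hat J}\mathbf 1\{e_j\leq t\}$, because its total mass is observed and the indicators of $j\in\hat J$ can be absorbed into the factors $e^{i\omega t_j(V)}$. Hence the error distribution among the selected targets is uniformly consistently estimable if $N\to\infty$ and $|\hat J|/p$ is bounded away from zero.

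The second moment of $H$ is the realized loss $L=p^{-1}\sum_je_j^2$. It can be estimated at a polynomial rate.

**Theorem 6.** *Suppose $\sigma$ is known. For every estimator $T$ there exists a statistic $\hat L$ such that for all $\beta$*

$$\mathbb E_{\beta,\sigma}|\hat L-L|\leq6\rho^{1/8}\left(1+(\mathbb E_{\beta,\sigma}L)^{1/2}\right).$$

*Proof.* Fix a finitely supported prior and use the notation of Step 1 above, now with $\tau=1$. Let $\Gamma_{lj}=\operatorname{Cov}(\theta_l,\theta_j\mid V)$ and $m_l(v)=\mathbb E(\theta_l\mid V=v)$. By Bayes' formula, the derivative of $m_l$ in direction $a_j$ is the bounded function $\Gamma_{lj}$. Identity (7) holds for any bounded $g$. Taking $g=\theta_l$ and comparing the terms of order $b^2$ as $b\to0$ gives

$$\mathbb E\Gamma_{lj}^2=\tfrac12\mathbb E\left[(\theta_l-m_l(V))^2(Z_j^2-1)\right].$$

The variable $W=p^{-1}\sum_jZ_j^2$ has mean $1$ and variance at most $2\rho$. The variable $\theta_l-m_l(V)=\mathbb E(Z_l\mid V)-Z_l$ has fourth moment at most $48$. Averaging and using the Cauchy–Schwarz inequality, we obtain

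$$p^{-2}\,\mathbb E\operatorname{trace}(\Gamma^2)\leq(24\rho)^{1/2}.\tag{13}$$

[If the $a_j$ form an orthonormal basis, (13) bounds the derivative of the Bayes risk with respect to the signal-to-noise ratio. Dytso et al. [7] use a related change of measure to limit how fast that risk can vary.]

The differences $D_j=e_j-Z_j$ are observable. Put $\Delta^2=p^{-1}\sum_jD_j^2$ and $S=(p\Delta)^{-1}\sum_jD_jZ_j$, with $S=0$ if $\Delta=0$. Then

$$L=\Delta^2+2\Delta S+W.$$

Let $S^*$ be the point of $[-1,1]$ nearest to $S$. Since $|S|\leq W^{1/2}$, we have $|S-S^*|\leq|W-1|/2$. Furthermore,

$$\operatorname{Var}(S^*\mid Y)\leq\operatorname{Var}(S\mid Y)\leq\lambda_{\max}(\Gamma)/p.$$

By (13), the Bayes risk for estimating $S^*$ under squared error is thus at most $(24\rho)^{1/4}$.

Apply Lemma 13 to the set of functions in $L^2(\mu)$ with values in $[-1,1]$; lower semicontinuity again follows from Fatou's lemma. This yields a statistic $\hat S$ with $\mathbb E_{\beta,\sigma}(\hat S-S^*)^2\leq(24\rho)^{1/4}$ for all $\beta$. Set $\hat L=\Delta^2+2\Delta\hat S+1$. Then

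$$\mathbb E_{\beta,\sigma}|\hat L-L|\leq2(\mathbb E_{\beta,\sigma}\Delta^2)^{1/2}\left[(24\rho)^{1/8}+(\rho/2)^{1/2}\right]+(2\rho)^{1/2}.$$

Since $(\mathbb E_{\beta,\sigma}\Delta^2)^{1/2}\leq1+(\mathbb E_{\beta,\sigma}L)^{1/2}$ and $\rho\leq1$, the claim follows. □

We do not know the optimal exponent in Theorem 6.

The impossibility theorem in [20] concerns the value of a cdf at a point, which the metric $d$ does not control. For model averaging we can close this gap. The argument uses a quantitative form of the strict monotonicity that underlies the density formula in [20].

**Theorem 7.** *Suppose $N\geq2$, $A=I_k$, and $T=\tilde\beta$ is given by (3). Suppose further that $M\in\mathcal M$ implies $M\cup\{j\}\in\mathcal M$ for every $j$, as is the case for the family of all subsets. Then the estimator of Theorem 4 satisfies*

$$\sup_{\beta,\sigma}\mathbb E_{\beta,\sigma}\sup_t|\hat H(t)-H(t)|\leq C\left[(1+e^{2\alpha})\bar\kappa\right]^{1/3}(\log N)^{-1/6}.$$

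*Proof.* Fix $j\neq l$ and let $v=a_j-a_l$. Then $x_j'v=1/s_j$, so $\|P_Mv\|^2\geq1/\kappa_j$ whenever $j\in M$. For $j\notin M$ we have $w_{M\cup\{j\}}\geq e^{-2\alpha}w_M$. The models containing $j$ therefore have total weight at least $(1+e^{2\alpha})^{-1}$.

Moving $Y$ in direction $v$ leaves $\hat\sigma$ unchanged. The derivative of $\hat\sigma(e_j-e_l)=\sum_Mw_Mv'P_MY-v'X\beta$ in this direction is

$$\sum_Mw_M\|P_Mv\|^2+\frac{2\alpha}{\hat\sigma^2}\left[\sum_Mw_M(v'P_MY)^2-\Big(\sum_Mw_Mv'P_MY\Big)^2\right]\geq\frac1{(1+e^{2\alpha})\kappa_j}.$$

Write $Y=Y_0+\xi v$, where $\xi=v'u/\|v\|^2\sim N(0,\sigma^2/\|v\|^2)$ is independent of $Y_0$. Given $Y_0$, the event $|e_j-e_l|\leq\eta$ confines $\xi$ to an interval of length at most $2\eta\hat\sigma(1+e^{2\alpha})\kappa_j$. Since $\|v\|\leq2$ and $\mathbb E\hat\sigma\leq\sigma$, the event has probability at most $2\eta(1+e^{2\alpha})\kappa_j$.

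Let $Q(\eta)=\sup_t[H(t+\eta)-H(t)]$ and $D=2(1+e^{2\alpha})\bar\kappa$. The square of $Q(\eta)$ is at most the fraction of ordered pairs $(j,l)$ with $|e_j-e_l|\leq\eta$. Thus

$$\mathbb E_{\beta,\sigma}Q(\eta)^2\leq k^{-1}+D\eta.\tag{14}$$

By Lemma 12, $\sup_t|\hat H(t)-H(t)|\leq d(\hat H,H)/\eta+Q(\eta)$ for $0<\eta\leq1$. Let $\varepsilon$ be the smaller of $1$ and the bound in (11), and take $\eta=\varepsilon^{2/3}D^{-1/3}$. The expected sup-norm error is then at most $2(D\varepsilon)^{1/3}+k^{-1/2}$. As $k\geq N$, this proves the theorem. □

These results calibrate intervals around $T$. Fix $0<\gamma<1$, and let $\hat q_1$ and $\hat q_2$ be the $\gamma/2$- and $(1-\gamma/2)$-quantiles of $\hat H$. For real $x$ let $\Pi(x)$ be the fraction of indices $j$ for which

$$T_j-\hat\sigma s_j(\hat q_2+x)\leq\psi_j<T_j-\hat\sigma s_j(\hat q_1-x).$$

**Corollary 8.** *Consider a sequence of problems with $N\to\infty$, and let $\eta=(\log N)^{-1/4}$. The following statements hold uniformly in $(\beta,\sigma)$.*

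1. *For arbitrary estimators $T$, we have $\Pi(\eta)\geq1-\gamma-o_P(1)$ and $\Pi(-\eta)\leq1-\gamma+o_P(1)$.*
2. *In the setting of Theorem 7, with $\alpha$ and $\bar\kappa$ bounded, $\Pi(0)=1-\gamma+o_P(1)$.*

*Proof.* We have $\Pi(x)=[H(\hat q_2+x)-H(\hat q_1-x)]_+$. If $q$ is the $s$-quantile of $\hat H$, then $\hat H(q-)\leq s\leq\hat H(q)$. Lemma 12 then gives

$$H(q+\eta)\geq s-d(\hat H,H)/\eta,\qquad H(q-\eta)\leq s+d(\hat H,H)/\eta.$$

Part 1 now follows from (11). Part 2 follows from Part 1, from $|\Pi(\pm\eta)-\Pi(0)|\leq2Q(\eta)$, and from (14). □

**Remark 9.** The intervals retain the gain from averaging. Suppose $X'X=I_k$, $\sigma$ is known, $\alpha$ is fixed, $\mathcal M$ contains all subsets, and all but $o(k)$ coefficients vanish. The weights in (3) then factorize, and $H$ converges in probability to the law of $h(Z_1)$, where $h(x)=x/(1+e^{2\alpha-\alpha x^2})$ is the function used in [20]. The half-length of the intervals, in standard errors, therefore tends to $h(\Phi^{-1}(1-\gamma/2))$. For $\alpha=1/4$ and $\gamma=0.05$ this is about $1.20$, against $1.96$ for least squares. The coverage statement in Corollary 8 needs no sparsity.

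## 5. What remains impossible

We first show that the condition $N\to\infty$ cannot be weakened. The role of $\rho$ for empirical distributions of correlated normal variables is known from Azriel and Schwartzman [2].

We shall use the following form of the two-point argument. Let $\mathbb P_+$ and $\mathbb P_-$ be the laws of $Y$ under two priors, let $S_+$, $S_-$ and $\hat S$ be statistics, and let $\varepsilon>0$. The triangle inequality gives

$$\mathbb P_+(|\hat S-S_+|\geq\varepsilon)+\mathbb P_-(|\hat S-S_-|\geq\varepsilon)\geq\int_{\{|S_+-S_-|\geq2\varepsilon\}}\min(d\mathbb P_+,d\mathbb P_-).\tag{15}$$

**Theorem 10.** *For any sequence of models and targets as in Section 2, the following are equivalent.*

1. *$N\to\infty$.*
2. *The realized error distribution of every sequence of estimators is uniformly consistently estimable.*
3. *The realized error distribution of the least squares estimator is uniformly consistently estimable.*

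*Proof.* By Theorem 4 it suffices to show that 3 fails if 1 does. Along a subsequence, either $\rho$ is bounded away from zero, or $\rho\to0$ and $\nu$ is a finite constant.

For least squares, $e_j=\tau Z_j$. Let $f(x)=e^{-x^2/2}$, $S=\int f\,dH$ and $\hat S=\int f\,d\hat H$. Both numbers lie in $[0,1]$, and $|\hat S-S|\leq Cd(\hat H,H)$ by Lemma 12. We have $\mathbb E(S\mid\tau)=(1+\tau^2)^{-1/2}$ and

$$\operatorname{Cov}(f(e_j),f(e_l)\mid\tau)=\left[(1+\tau^2)^2-\tau^4\Omega_{jl}^2\right]^{-1/2}-(1+\tau^2)^{-1}.$$

The right-hand side is a convex function of $\Omega_{jl}^2$ that vanishes at $0$ and is at most $1$ at $1$. By Remark 1(i),

$$\frac{\tau^4\rho^2}{2(1+\tau^2)^3}\leq\operatorname{Var}(S\mid\tau)\leq\rho.\tag{16}$$

In the first case fix $\sigma$, without loss of generality equal to $1$, and give $X\beta$ the prior $N(0,\lambda P)$. Then $\tau$ is a function of $Y$, and the conditional law of $Z$ given $Y$ is $N(PY/(1+\lambda),\lambda P/(1+\lambda))$. As $\lambda\to\infty$ with the problem held fixed, this law converges to $N(0,P)$ in total variation, in probability. Hence

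$$\sup_{\beta}\mathbb E_{\beta,1}|\hat S-S|\geq\lim_{\lambda\to\infty}\mathbb E\operatorname{Var}(S\mid Y)=\mathbb E\operatorname{Var}(S\mid\tau)\geq c\rho^2.$$

The constant is uniform in $\nu$, because $\mathbb E[\tau^4(1+\tau^2)^{-3}]$ is positive for each $\nu$ and tends to $1/8$.

In the second case compare the parameter $(\beta,\sigma)=(0,2)$ with the prior under which $\sigma=1$ and $X\beta\sim N(0,3P)$. Under both, $PY\sim N(0,4P)$ independently of $\hat u$. By (16), $S$ is within $o_P(1)$ of $S_+=(1+4/\hat\sigma^2)^{-1/2}$ under the first, and of $S_-=(1+1/\hat\sigma^2)^{-1/2}$ under the second. On $\{1\leq\hat\sigma\leq2\}$ these two statistics are separated by a positive constant, and the overlap of the two laws on this set is a positive number depending only on $\nu$. Thus (15) excludes uniform consistency. □

The last theorem concerns the simplest design, in which $N=k$. It shows that the rate in Theorem 4 is optimal, that $H$ cannot be replaced there by its expectation, and that averaging cannot be replaced by selection in Theorem 7.

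**Theorem 11.** *Let $X'X=A=I_k$, let $\sigma=1$ be known, and fix $\alpha>0$. The infima below extend over all estimators.*

1. *Let $T$ be the estimator (3) with $\mathcal M=\{\{1\},\{1,\dots,k\}\}$. Then*
$$\liminf_{k\to\infty}\inf_{\hat H}\sup_\beta\mathbb P_{\beta,1}\left(d(\hat H,H)>c(\log k)^{-1/2}\right)\geq\tfrac12 .$$
2. *For the same $T$,*
$$\liminf_{k\to\infty}\inf_{\hat H}\sup_\beta\mathbb E_{\beta,1}\,d(\hat H,\mathbb E_{\beta,1}H)>0 .$$
3. *Let $T=\hat\beta(\hat M)$, where $\hat M$ maximizes $\|P_MY\|^2-2|M|$ over all subsets. For every $t\in\mathbb R$ there is an $\varepsilon>0$ such that*
$$\liminf_{k\to\infty}\inf_{\hat H}\sup_\beta\mathbb P_{\beta,1}\left(|\hat H(t)-H(t)|>\varepsilon\right)\geq\tfrac12 .$$

*Proof.* Put $V=X'Y\sim N(\beta,I_k)$ and $k_2=k-1$. In Parts 1 and 2 we have $T_1=V_1$ and $T_j=wV_j$ for $j\geq2$, where

$$w=\left[1+\exp(2\alpha k_2-\alpha U)\right]^{-1},\qquad U=\sum_{j\geq2}V_j^2 .$$

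To prove Part 1, let $q$ be the $N(0,1/2)$ density and $\omega=(12\log k)^{1/2}$. Consider the two priors under which the $\beta_j$ are i.i.d. with density $q(x)(1\pm\sin\omega x)$. Relative to $N(0,3/2)$, the density of $V_j$ is then

$$1\pm e^{-\omega^2/6}\sin(\omega v/3).$$

The two laws of $Y$ are therefore within $ke^{-\omega^2/6}=1/k$ in total variation. Under both, the even moments of $V_j$ are those of $N(0,3/2)$, so $U\leq7k_2/4$ with probability tending to one. On this event

$$\max_{j\geq2}|e_j+\beta_j|\leq\sqrt{2k}\,e^{-\alpha k_2/4}.$$

Let $f(x)=e^{-x^2/2}\sin\omega x$. The last display and Chebyshev's inequality give

$$\int f\,dH=\mp\int e^{-x^2/2}\sin^2(\omega x)\,q(x)\,dx+o_P(1)=\mp6^{-1/2}+o_P(1).$$

By (15), under one of the two priors $|\int f\,d\hat H-\int f\,dH|>1/3$ with probability at least $1/2-o(1)$, where the remainder does not depend on $\hat H$. By Lemma 12 this difference is at most $C\omega\,d(\hat H,H)$, which proves Part 1.

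For Part 2 let all coordinates of $\beta^\pm$ equal $1\pm k^{-1/2}$. Since $\|\beta^+-\beta^-\|=2$, the two laws of $Y$ have overlap $2\Phi(-1)$. Under $\beta^\pm$, the variable $(U-2k_2)/\sqrt k$ converges in distribution to $N(\pm2,6)$. Hence $w$ converges in distribution to a Bernoulli variable with mean $\pi_\pm=\Phi(\pm2/\sqrt6)$, and $\mathbb E_{\beta^\pm,1}H$ converges weakly to

$$F_\pm=\pi_\pm\Phi+(1-\pi_\pm)\mathbf 1_{[-1,\infty)}.$$

By the triangle inequality, the two risks add up to at least $2\Phi(-1)d(F_+,F_-)-o(1)$, and $F_+\neq F_-$.

In Part 3 we have $T_j=V_j\mathbf 1\{V_j^2>2\}$ almost surely. Let all coordinates of $\beta^\pm$ equal $-t\pm1/k$. The total variation distance between the two laws of $Y$ tends to zero. A deleted coordinate has error $t\mp1/k$, so it is counted in $H(t)$ under $\beta^+$ but not under $\beta^-$. The contribution of the retained coordinates has the same limit in both cases. Thus $H(t)$ converges in probability to two constants that differ by $\Phi(t+\sqrt2)-\Phi(t-\sqrt2)>0$, and (15) completes the proof. □

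## Appendix A: Some technical results

**Lemma 12.** *Let $F$ and $G$ be cdfs and write $d=d(F,G)$.*

1. *For all $t$ and $0<\eta\leq1$,*
$$G(t-\eta)-d/\eta\leq F(t-)\leq F(t)\leq G(t+\eta)+d/\eta .$$
2. *The Lévy metric satisfies $d_L^2\leq d\leq3d_L$.*
3. *If $f$ is bounded and continuously differentiable, then*
$$\left|\int f\,dF-\int f\,dG\right|\leq d\sum_{l\in\mathbb Z}\sup_{[l,l+1]}|f'| .$$

*Proof.* For Part 1, average $F-G$ over $[t-\eta,t)$ and over $[t,t+\eta]$, and use monotonicity. Taking $\eta=\sqrt d$ gives $d_L\leq\sqrt d$, the case $d=0$ being trivial. If $\eta>d_L$, then $|F(t)-G(t)|\leq\eta+G(t+\eta)-G(t-\eta)$, and integration gives $d\leq3\eta$. Part 3 follows by integration by parts. □

The next lemma is a standard form of the minimax theorem; cf. Fan [10].

**Lemma 13.** *Let $\mathcal D$ be a non-empty closed, bounded, convex subset of a Hilbert space. Let $r_\vartheta:\mathcal D\to[0,\infty)$, $\vartheta\in\Theta$, be convex and lower semicontinuous. Suppose that*

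$$\inf_{G\in\mathcal D}\sum_\vartheta\pi(\vartheta)r_\vartheta(G)\leq\varepsilon$$

*for every finitely supported probability $\pi$ on $\Theta$. Then some $G\in\mathcal D$ satisfies $r_\vartheta(G)\leq\varepsilon$ for all $\vartheta\in\Theta$.*

*Proof.* Fix $\vartheta_1,\dots,\vartheta_s$ and $\varepsilon'>\varepsilon$. Consider the convex set of all $x\in\mathbb R^s$ that dominate $(r_{\vartheta_l}(G))_{l\leq s}$ coordinatewise for some $G\in\mathcal D$. Suppose it were disjoint from $(-\infty,\varepsilon')^s$. A separating hyperplane would then give a probability vector $\pi$ with $\sum_l\pi_lr_{\vartheta_l}(G)\geq\varepsilon'$ for all $G$, contrary to the assumption.

Hence the sets $\{G:r_\vartheta(G)\leq\varepsilon'\}$, with $\vartheta\in\Theta$ and $\varepsilon'>\varepsilon$, have the finite intersection property. They are closed, bounded and convex, and therefore weakly compact. So they have a common point. □
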